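# Learning convex regularizers by primal–dual gap minimization: a sharp information bound and consequences for total variation parameter learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The primal–dual gap is a convex substitute for the bilevel loss in regularizer learning. We ask how much accuracy this substitution costs. For Gaussian noise of variance $\sigma^2$ and any image distribution with finite variance, we show that minimizing the gap over all convex regularizers gives a mean squared error of at most $4\sigma^2$ times the mutual information between clean and noisy image. The constant $4$ is optimal. Consequently, gap training attains the bilevel optimum up to an explicit factor, logarithmic in the output signal-to-noise ratio and independent of the dimension. If only a total variation parameter is learned, no such guarantee holds, and almost half of the attainable gain in decibels can be lost.

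## I. INTRODUCTION

Given a noisy image $y\in\mathbb R^n$ and a proper, convex, lower semicontinuous regularizer $R$, variational denoising returns
$$
u_R(y):=\arg\min_{u\in\mathbb R^n}\ \mathcal E_R(u;y),\qquad \mathcal E_R(u;y):=\tfrac12\|u-y\|^2+R(u).
$$
For a random clean image $X$ with noisy version $Y$, bilevel learning chooses $R$ to minimize
$$
\operatorname{MSE}(R):=\mathbb E\|u_R(Y)-X\|^2. \tag{1}
$$
To learn the parameter of total variation (TV) denoising, Bredies, Chenchene and Hosseini [1] replace (1) by the primal–dual gap at the clean image. After minimization over the dual variable, their objective is
$$
\mathcal G(R):=\mathbb E\big[\mathcal E_R(X;Y)-\min_u\mathcal E_R(u;Y)\big], \tag{2}
$$
which is also the Bregman surrogate of Geiping and Moeller [2]. It is convex in $R$, and both works justify it by the inequality $\operatorname{MSE}\le2\mathcal G$. This inequality does not compare the minimizers of (1) and (2), and it can be loose by any factor. *How much worse than the bilevel optimum is a regularizer trained with the gap?*

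We show that the answer depends on the model class. Let $Y=X+\sigma Z$ with standard Gaussian noise $Z$, and let $R^*$ minimize (2) over all convex regularizers. Let $B$ be the infimum of (1) over the same class, and let $V$ be the total variance of $X$. We prove that
$$
B\ \le\ \operatorname{MSE}(R^*)\ \le\ 4\sigma^2I(X;Y)\ \le\ 2B\Big(1+\ln\frac VB\Big), \tag{3}
$$
where $I$ is mutual information. In particular, $\sigma^2I(X;Y)$ determines the accuracy of convex regularization up to a logarithm, for every image distribution. For the TV models of [1], on the other hand, the loss can be polynomial.

The map $u_{R^*}$ is the weak optimal transport map of Gozlan and Juillet [3], whose work builds on [4]. To our knowledge, its denoising error has not been bounded in this way before. Existing guarantees for transport denoisers concern other maps. Transporting the posterior mean to the prior costs at most a factor of two [5], [6]. The risk of the Brenier map from $Y$ to $X$ is comparable to the Bayes risk after integration over all noise levels [7]; see also [8], [9]. Neither map is in general of the form $u_R$ with convex $R$. Bounds of the form "distortion plus code length" are classical for complexity-penalized estimators [10], which are nonconvex. The sharp bounds of [11] concern a prescribed convex regularizer.

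Section II proves (3) and discusses its sharpness. Section III treats TV parameter learning.

## II. GAP TRAINING AND ITS ERROR ANALYSIS

In what follows, $X$ has law $\mu$ on $\mathbb R^n$, with $V:=\mathbb E\|X-\mathbb EX\|^2\in(0,\infty)$. The vector $Z$ is independent of $X$ and has the standard Gaussian law $\gamma$, and $Y=X+\sigma Z$ with $\sigma>0$. All results concern the expected objectives (1) and (2); sampling error is not considered. Probability spaces are enlarged when needed.

Let $\mathcal R$ be the set of proper, convex, lower semicontinuous functions on $\mathbb R^n$, and let $B:=\inf_{\mathcal R}\operatorname{MSE}$. The indicator function of $\{\mathbb EX\}$ shows that $B\le V$.

For $t\in(0,1]$, let $m(t)$ be the least mean squared error of any estimator of $X$ from $X+\sigma Z/\sqrt t$, and put $m(0):=V$. The function $m$ is non-increasing, and $0<m(1)\le B$.

We use two standard results. The first is the I-MMSE formula [12],
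$$
2\sigma^2I(X;Y)=\int_0^1m(t)\,dt. \tag{4}
$$
The second is Talagrand's inequality [13]: for every probability measure $\nu$ on $\mathbb R^n$, the quadratic Wasserstein distance and the relative entropy satisfy
$$
W_2^2(\nu,\gamma)\le2\operatorname{KL}(\nu\,\|\,\gamma). \tag{5}
$$

### A. The learned regularizer

Up to a sign and an additive constant, (2) is the dual objective of barycentric optimal transport. By [3, Theorem 1.2(a),(c)], this problem has primal and dual solutions with equal values. That is, there are $R^*\in\mathcal R$ with $\mathbb ER^*(X)<\infty$ and a coupling $(Y,X')$ with $X'\sim\mu$ such that $W:=\mathbb E[X'\mid Y]$ satisfies
$$
\mathbb E\min_u\mathcal E_{R^*}(u;Y)-\mathbb ER^*(X)=\tfrac12\mathbb E\|Y-W\|^2. \tag{6}
$$
We write $u^*:=u_{R^*}$ and collect the consequences of (6).

**Lemma 1.** *The following hold.*

1. *For every $R\in\mathcal R$,*
$$
\mathcal G(R)\ge\mathcal G(R^*)+\tfrac12\mathbb E\|u_R(Y)-u^*(Y)\|^2 .
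$$
*Hence $R^*$ minimizes $\mathcal G$, and all minimizers give the same denoiser.*
2. *If $\tilde X\sim\mu$ is coupled with $Y$ in any way, then $\mathbb E\langle Y-u^*(Y),\tilde X-u^*(Y)\rangle\le0$.*
3. *If a square-integrable $G$ is coupled with $Y$ in any way, then there is $X'\sim\mu$ with $\mathbb E\langle G,u^*(Y)\rangle=\mathbb E\langle G,X'\rangle$.*

*Proof.* In 1) we may assume that $\mathbb ER(X)<\infty$. Strong convexity gives
$$
\min_u\mathcal E_R(u;Y)\le\mathcal E_R(W;Y)-\tfrac12\|u_R(Y)-W\|^2 .
$$
By (6), $\mathcal G(R^*)=\frac12n\sigma^2-\frac12\mathbb E\|Y-W\|^2$. Therefore
$$
\mathcal G(R)\ge\mathcal G(R^*)+\big[\mathbb ER(X)-\mathbb ER(W)\big]+\tfrac12\mathbb E\|u_R(Y)-W\|^2 .
$$
The bracket is non-negative by Jensen's inequality. Taking $R=R^*$ shows that $W=u^*(Y)$ and $\mathbb ER^*(W)=\mathbb ER^*(X)$, and 1) follows.

Since $Y-W\in\partial R^*(W)$, the expectation in 2) is at most $\mathbb ER^*(\tilde X)-\mathbb ER^*(W)=0$.

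For 3), draw $X'$ from the coupling in (6), conditionally independently of $G$ given $Y$. ∎

### B. Error analysis

By Lemma 1, $u^*(Y)$ behaves like a projection of $Y$ in the Hilbert space $L^2$ of random vectors. We will construct a Gaussian perturbation that this projection removes exactly, and then couple it with noise independent of the image. The second step uses (5) conditionally, as in information-constrained transport [14].

**Theorem 1.** *For every pair $(X_0,X_1)$ with $X_0\sim\mu$ and $X_1\sim\mu$,*
$$
\operatorname{MSE}(R^*)\le\mathbb E\|X_0-X_1\|^2+2\sigma^2I(X_0;X_1). \tag{7}
$$
*In particular, $\operatorname{MSE}(R^*)\le2V$. If $X$ is discrete with Shannon entropy $H(X)$, then $\operatorname{MSE}(R^*)\le2\sigma^2H(X)$.*

*Proof.* We may assume that $I(X_0;X_1)<\infty$. Take a coupling $(G,X_1)$ of $\gamma$ and $\mu$ that maximizes $\mathbb E\langle G,X_1\rangle$. Make $G$ and $X_0$ conditionally independent given $X_1$. By data processing,
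$$
\mathbb E\operatorname{KL}\big(\operatorname{Law}(G\mid X_0)\,\|\,\gamma\big)=I(G;X_0)\le I(X_0;X_1).
$$
Given $X_0$, couple $G$ optimally with a vector $Z$ of law $\gamma$. The optimal plans can be selected measurably [15, Corollary 5.22]. Then $Z$ is independent of $X_0$, and (5) gives
$$
\mathbb E\|Z-G\|^2\le2I(X_0;X_1). \tag{8}
$$

Put $Y:=X_0+\sigma Z$ and $W:=u^*(Y)$, so that $\operatorname{MSE}(R^*)=\mathbb E\|W-X_0\|^2$. Parts 2) and 3) of Lemma 1, together with the maximality of $(G,X_1)$, yield
$$
\mathbb E\langle Y-W,X_1-W\rangle\le0\le\sigma\,\mathbb E\langle G,X_1-W\rangle .
$$
Set $e:=W-X_0$, $d:=X_1-X_0$ and $c:=\sigma(Z-G)$. Subtracting the right side from the left gives $\langle c-e,d-e\rangle_{L^2}\le0$. Equivalently,
$$
\|e-\tfrac12(c+d)\|_{L^2}\le\tfrac12\|c-d\|_{L^2}.
$$
By the triangle inequality and the parallelogram law,
$$
\|e\|_{L^2}\le\tfrac12\|c+d\|_{L^2}+\tfrac12\|c-d\|_{L^2}\le\big(\|c\|_{L^2}^2+\|d\|_{L^2}^2\big)^{1/2}.
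$$
With (8), this proves (7). The two special cases follow by taking $X_1$ independent of $X_0$ and $X_1=X_0$, respectively. ∎

We apply (7) to two samples from the same posterior. The optimal constant requires more than data processing.

**Lemma 2.** *Let $X_0:=X$, and let $X_1$ be a conditionally independent copy of $X$ given $Y$. Then $\mathbb E\|X_0-X_1\|^2=2m(1)$ and*
$$
I(X_0;X_1)\le\min\big\{I(X;Y),\ 2I(X;Y)-m(1)/\sigma^2\big\}.
$$

*Proof.* The identity follows by conditioning on $Y$, and the first bound is data processing.

For the second bound, rescale so that $\sigma=1$. Fix $M\in\mathbb N$ and write $Y=Y_1+\dots+Y_M$. Here $Y_i=X_0/M+Z_i$, and the $Z_i\sim N(0,\mathrm{Id}/M)$ are independent of each other and of $X_0$. The sum $Y$ is a sufficient statistic for $X_0$. We can therefore take $X_0$ and $X_1$ conditionally independent and identically distributed given $\mathbf Y:=(Y_1,\dots,Y_M)$. The chain rule gives
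$$
I(X_1;\mathbf Y\mid X_0)=I(X;Y)-I(X_0;X_1). \tag{9}
$$
Define $h_i:=X_1-\mathbb E[X_0\mid Y_1,\dots,Y_{i-1}]$ and
$$
F:=\sum_{i=1}^M\Big(\langle h_i,\,Y_i-X_0/M\rangle-\frac{\|h_i\|^2}{2M}\Big).
$$
Let $Q$ be the law that keeps the marginals of $(X_0,X_1)$ and $(X_0,\mathbf Y)$ but makes $X_1$ and $\mathbf Y$ conditionally independent given $X_0$. Integrating out $Y_M,\dots,Y_1$ in turn shows that $\mathbb E_Qe^F=1$. The left side of (9) is the relative entropy of the true law with respect to $Q$. By the Gibbs variational inequality, it is at least $\mathbb EF$.

Under the true law, $(X_1,\mathbf Y)$ is distributed as $(X_0,\mathbf Y)$. Hence
$$
\mathbb E\langle h_i,Y_i-X_1/M\rangle=0,\qquad\mathbb E\|h_i\|^2=m\big(\tfrac{i-1}M\big).
$$
Moreover, $\mathbb E[X_1-X_0\mid\mathbf Y]=0$, so
$$
\mathbb E\langle h_i,X_1-X_0\rangle=\mathbb E\langle X_1,X_1-X_0\rangle=m(1).
$$
By (4), as $M\to\infty$,
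$$
\mathbb EF=m(1)-\frac1{2M}\sum_{i=1}^Mm\big(\tfrac{i-1}M\big)\longrightarrow m(1)-I(X;Y).
$$
Inserting this into (9) completes the proof. ∎

**Theorem 2.** *The gap-trained regularizer satisfies*
$$
\operatorname{MSE}(R^*)\le\min\big\{4\sigma^2I(X;Y),\ \ 2\sigma^2I(X;Y)+2m(1)\big\}.
$$

*Proof.* Insert the pair of Lemma 2 into (7). ∎

It remains to bound the information by the bilevel optimum. For this we use a familiar scaling property of resolvents; compare the low-noise analysis in [11].

**Lemma 3.** *For $R\in\mathcal R$, $x,\eta\in\mathbb R^n$ and $\lambda\ge1$,*
$$
\|u_{\lambda R}(x+\lambda\eta)-x\|\le\lambda\|u_R(x+\eta)-x\| .
$$

*Proof.* The vector $e_\lambda:=u_{\lambda R}(x+\lambda\eta)-x$ satisfies $\eta-e_\lambda/\lambda\in\partial R(x+e_\lambda)$. Monotonicity of $\partial R$ gives $\langle e_\lambda-\lambda e_1,e_\lambda-e_1\rangle\le0$. Thus $e_\lambda$ lies in the ball with diameter $[e_1,\lambda e_1]$, whose points have norm at most $\lambda\|e_1\|$. ∎

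**Theorem 3.** *The inequalities (3) hold. Moreover, with $\Lambda:=\ln(V/B)$,*
$$
\operatorname{MSE}(R^*)\le B\,\min\{2+2\Lambda,\ 3+\Lambda\}. \tag{10}
$$
*If $R\in\mathcal R$ and $\mathcal G(R)\le\min_{\mathcal R}\mathcal G+\varepsilon$, then $\operatorname{MSE}(R)^{1/2}\le\operatorname{MSE}(R^*)^{1/2}+\sqrt{2\varepsilon}$.*

*Proof.* Suppose that $m(t)\le b/t$ on $(0,1]$ for some $b>0$. Then $m(1)\le b$, and (4) gives
$$
2\sigma^2I(X;Y)\le\int_0^1\min\{V,b/t\}\,dt\le b\big(1+\ln^+(V/b)\big). \tag{11}
$$
Lemma 3 with $\lambda=t^{-1/2}$ and $\eta=\sigma Z$ shows that $m(t)\le\operatorname{MSE}(R)/t$ for every $R\in\mathcal R$. We may therefore take $b=B$, and Theorem 2 yields (3) and (10). The last assertion follows from part 1) of Lemma 1. ∎

For images in $[0,1]^n$ we have $V\le n/4$. The factor in (10) then grows at most linearly with the PSNR of the bilevel optimum, at every resolution and noise level.

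**Remark 1.** We do not know whether the logarithm in (10) is necessary. It disappears if $m(t)\le Km(1)t^{-q}$ for some $q\in[0,1)$. In that case (4) and Theorem 2 give $\operatorname{MSE}(R^*)\le\frac{2K}{1-q}\,m(1)$, so $u^*$ is within a constant factor of the best denoiser of any kind.

### C. Sharpness

**Theorem 4.** *The constants above are optimal in the following sense.*

1. *For $\mu=N(0,s^2\mathrm{Id})$ and $s\to0$, the last two inequalities in (3) are asymptotic equalities.*
2. *Let $X$ be uniform on $\{n\sigma\mathsf e_1,\dots,n\sigma\mathsf e_n\}$, where the $\mathsf e_i$ are the standard basis vectors. Then $B\ge(2-o(1))\sigma^2H(X)$ as $n\to\infty$.*

Thus no method of choosing a convex regularizer, including exact bilevel learning, improves the constant in the guarantee $2\sigma^2H(X)$.

*Proof.* 1) A quadratic regularizer $R$ gives $u_R(y)=sy/\sqrt{s^2+\sigma^2}$, for which $u_R(Y)\sim\mu$. Testing the minimum in (2) with $u_R(Y)$ shows that every regularizer has gap at least $\frac12n\sigma^2-\frac12\mathbb E\|Y-u_R(Y)\|^2=\mathcal G(R)$. Hence $u^*=u_R$ and
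$$
\operatorname{MSE}(R^*)=2ns^2\big(1-s/\sqrt{s^2+\sigma^2}\big)\sim2ns^2=2V .
$$
The right end of (3) is at most $2V$, which proves the claim.

2) Write $X=n\sigma\mathsf e_i$ with $i$ uniform, and put $k:=\lceil\ln n\rceil$. Given $(i,Z)$, choose $j$ uniformly among the indices of the $k$ largest entries of $(Z_l)_{l\ne i}$. Let $Z'$ be $Z$ with entries $i$ and $j$ exchanged. By permutation symmetry, $(j,i,Z')$ has the same law as $(i,j,Z)$.

Fix $R\in\mathcal R$, and put
$$
w:=u_R(n\sigma\mathsf e_i+\sigma Z)-n\sigma\mathsf e_i,\qquad q:=\sigma Z-w\in\partial R(n\sigma\mathsf e_i+w).
$$
Define $w'$ and $q'$ in the same way from $(j,Z')$. Monotonicity of $\partial R$ gives
$$
n\sigma\langle q-q',\mathsf e_j-\mathsf e_i\rangle\le\langle q-q',w-w'\rangle\le\tfrac{\sigma^2}4\|Z-Z'\|^2 .
$$
Since $\mathbb E\|Z-Z'\|^2\le4n$, symmetry yields $\mathbb E\langle q,\mathsf e_j-\mathsf e_i\rangle\le\sigma/2$. The vector $w$ depends only on $(i,Z)$, and $\|\mathbb E[\mathsf e_j-\mathsf e_i\mid i,Z]\|^2=1+1/k$. As $\mathbb EZ_i=0$, we obtain
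$$
\sigma\big(\mathbb EZ_j-\tfrac12\big)\le\mathbb E\langle w,\mathsf e_j-\mathsf e_i\rangle\le\sqrt{(1+1/k)\operatorname{MSE}(R)} .
$$
Splitting the indices $l\neq i$ into $k$ groups shows that $\mathbb EZ_j$ is at least the expected maximum of $\lfloor(n-1)/k\rfloor$ independent standard Gaussians. This is $(1-o(1))\sqrt{2\ln n}$, while $H(X)=\ln n$. ∎

**Remark 2.** In the first example, $\min\mathcal G=ns(\sqrt{s^2+\sigma^2}-s)\sim ns\sigma$, which is unboundedly larger than $2ns^2$. Theorems 1–3 therefore cannot be obtained by estimating the gap and applying $\operatorname{MSE}\le2\mathcal G$.

## III. TV PARAMETER LEARNING

Let $n=p^2$ with $p\ge2$. As in [1], let $\operatorname{TV}(u):=\sum_j\|(\nabla u)_j\|$, where $\nabla$ consists of forward differences on the $p\times p$ grid, set to zero across the boundary. Since $\|\nabla\|^2\le8$, the functional $\operatorname{TV}$ is $\sqrt{8n}$-Lipschitz.

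For $a\ge0$ write $u^a:=u_{a\operatorname{TV}}$. By duality, $u^a(y)$ is the element of least norm in
$$
\{y+\nabla\cdot v:\ \max_j\|v_j\|\le a\}. \tag{12}
$$
It depends continuously on $a$, and $\operatorname{TV}(u^a(y))$ is non-increasing in $a$.

A *model* is a measurable function $\alpha:\mathbb R^n\to[0,\infty)$. We define $\operatorname{MSE}(\alpha)$ and $\mathcal G(\alpha)$ by inserting $\alpha(Y)\operatorname{TV}$ into (1) and (2).

### A. Comparison with adaptive parameters

A model adapts its regularizer to the data, so it is not covered by Theorem 3. Nevertheless, the single regularizer $R^*$ competes with the bilevel problem of [1] over any model class.

**Theorem 5.** *For any model $\alpha$, put $b:=4\operatorname{MSE}(\alpha)+4\sigma^2\ln(37n)$. Then*
$$
\operatorname{MSE}(R^*)\le b\,\big(3+\ln^+(V/b)\big).
$$

*Proof.* By (11) and Theorem 2, it suffices to show that $m(t)\le b/t$. Put $\tau^2:=2\sigma^2/t$, and let $Y_l:=X+\tau Z_l$, $l=1,2$, with independent standard Gaussian noises. Then $m(t)$ is the Bayes error given $(Y_1,Y_2)$.

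Let $u:=u^a(Y_1)$ with $a:=(\tau/\sigma)\,\alpha(X+\sigma Z_1)$. Lemma 3, applied pointwise, gives
$$
\mathbb E\|u-X\|^2\le\tau^2\operatorname{MSE}(\alpha)/\sigma^2 .
$$
Whenever $\|u-X\|>\|Y_1-X\|$, replace $a$ by $0$ and $u$ by $Y_1$. This preserves the bound and ensures that $\|Y_1-u\|\le2\tau\|Z_1\|$. The integer $J:=\lfloor\|Y_1-u\|^2/\tau^2\rfloor$ is thus a function of $(X,Y_1)$ with mean at most $4n$. Comparison with a geometric distribution gives $H(J)\le1+\ln(1+4n)$.

For $a_1\le a_2$ and any data $y$, the subgradient inequality gives $\langle y-u^{a_1},u^{a_2}-u^{a_1}\rangle\le0$. Hence
$$
\|u^{a_2}-u^{a_1}\|^2\le\|y-u^{a_2}\|^2-\|y-u^{a_1}\|^2 .
$$
By this and continuity, the regularization path of $Y_1$ contains exactly one point $w$ with $\|Y_1-w\|^2=J\tau^2$. It is a function of $(Y_1,J)$, and $\|w-u\|\le\tau$.

Formula (4) and monotonicity of the Bayes error, applied conditionally on $Y_1$, give the first inequality in
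$$
\begin{aligned}
m(t)&\le2\tau^2I(X;Y_2\mid Y_1)\le2\tau^2H(J)+2\tau^2I(X;Y_2\mid Y_1,J)\\
&\le2\tau^2H(J)+\mathbb E\|X-w\|^2\le2\tau^2\big(H(J)+1+\operatorname{MSE}(\alpha)/\sigma^2\big).
\end{aligned}
$$
The third inequality bounds the information by $\mathbb E\operatorname{KL}\big(N(X,\tau^2\mathrm{Id})\,\|\,N(w,\tau^2\mathrm{Id})\big)$. Since $2+\ln(1+4n)\le\ln(37n)$, we conclude that $m(t)\le b/t$. ∎

### B. Gap training of the parameter alone

The situation changes when the gap is minimized over TV models only. The next result applies to gap minimizers in every model class containing the constants, including the constant and quadratic classes of [1].

**Theorem 6.** *Let $\vartheta\in(\frac12,1]$ and $C>0$. There are $p$, $\sigma$ and a Gaussian law $\mu$ such that every model with $\mathcal G(\alpha)\le\inf_{a\ge0}\mathcal G(a)$ satisfies $\operatorname{MSE}(\alpha)\ge CV$ and*
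$$
\frac{\operatorname{MSE}(\alpha)}{n\sigma^2}\ge C\left(\frac{\inf_{a\ge0}\operatorname{MSE}(a)}{n\sigma^2}\right)^{\vartheta}.
$$

*Proof.* Put $\kappa:=1-1/(2\vartheta)\in(0,\frac12]$ and fix $A\ge2/\kappa$. All $o(\cdot)$ terms refer to $p\to\infty$ with $A$ fixed.

*Choice of the data.* Let $Y\sim\gamma$ and $\phi(a):=\mathbb E\|u^a(Y)\|^2/n$. Homogeneity of TV gives
$$
\min_u\mathcal E_{a\operatorname{TV}}(u;y)=\tfrac12\|y\|^2-\tfrac12\|u^a(y)\|^2 .
$$
The derivative of the left side in $a$ is $\operatorname{TV}(u^a(y))\le\operatorname{TV}(y)$. Hence $\phi'(a)=-2\,\mathbb E\operatorname{TV}(u^a(Y))/n$.

By (12), each pixel of $u^a(Y)$ is within $4a$ of that of $Y$. Thus $c_A\le\phi\le1$ on $[0,A]$, where $c_A>0$ does not depend on $p$. The mean value theorem for $\phi^\kappa$ gives $a_0\in(0,A)$ such that, with $\phi_0:=\phi(a_0)$,
$$
|\phi'(a_0)|\le\phi_0^{1-\kappa}/(\kappa A).
$$
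The horizontal differences alone show that $\mathbb E\operatorname{TV}(Y)\ge p(p-1)\ge n/2$. Consequently,
$$
\delta:=\frac{\mathbb E\operatorname{TV}(u^{a_0}(Y))}{\mathbb E\operatorname{TV}(Y)}\le\frac{\phi_0^{1-\kappa}}{\kappa A}\le\frac{\sqrt{\phi_0}}{\kappa A}\le\frac{\sqrt{\phi_0}}2 . \tag{13}
$$

Choose $X:=\delta Z_0$ with $Z_0\sim\gamma$, and $\sigma^2:=1-\delta^2\in[\frac34,1]$. Then $Y=X+\sigma Z$ indeed has law $\gamma$. The variable $\Delta:=\operatorname{TV}(X)-\operatorname{TV}(u^{a_0}(Y))$ has mean zero and is a $2\sqrt{8n}$-Lipschitz function of $(Z_0,Z)$. The Gaussian Poincaré inequality gives $\mathbb E\Delta^2\le32n$.

*Truncation of the model.* Let $\bar Y$ be the constant image with the same mean as $Y$. We construct a field $v$ with $Y+\nabla\cdot v=\bar Y$. Its horizontal component consists of the partial sums, along each row, of the row mean minus $Y$. Its vertical component consists of the partial sums, along each column, of $\bar Y$ minus the row means.

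All entries of $v$ are centered Gaussians of variance at most $p$. Hence $\bar a:=\max_j\|v_j\|$ satisfies $\mathbb E\bar a^2=O(p\ln p)=o(n)$. By (12), $u^a(Y)=\bar Y$ for $a\ge\bar a$. Replacing $\alpha$ by $\min\{\alpha,\bar a\}$ therefore leaves the reconstruction unchanged and does not increase the gap. We may thus assume that $\alpha\le\bar a$.

*Error of the gap-trained model.* Testing the strongly convex energy with parameter $\alpha(Y)$ at $u^{a_0}(Y)$ gives
$$
0\ge\mathcal G(\alpha)-\mathcal G(a_0)\ge\mathbb E\big[(\alpha(Y)-a_0)\Delta\big]+\tfrac12\mathbb E\|u^{\alpha(Y)}(Y)-u^{a_0}(Y)\|^2 .
$$
Since $\mathbb E\Delta=0$, the last expectation is at most $2(32n\,\mathbb E\bar a^2)^{1/2}=o(n)$, uniformly in $\alpha$. By (13) and $\phi_0\ge c_A$, for large $p$,
$$
\sqrt{\operatorname{MSE}(\alpha)/n}\ge\sqrt{\phi_0}-\delta-o(1)\ge\sqrt{\phi_0}/3 . \tag{14}
$$
As $V=n\delta^2$, (13) and (14) give $\operatorname{MSE}(\alpha)\ge(\kappa A)^2V/9$.

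*Error of the best constant.* As $a\to\infty$, $\operatorname{MSE}(a)$ tends to $\mathbb E\|\bar Y-X\|^2\le n\delta^2+1$. Using (13), $\phi_0\ge c_A$ and $2-2\kappa=1/\vartheta$, we get for large $p$
$$
\frac{\inf_a\operatorname{MSE}(a)}{n\sigma^2}\le\frac{3\,\phi_0^{1/\vartheta}}{(\kappa A)^2}.
$$
Together with (14), this proves both assertions once $A$, and then $p$, are large enough. ∎

**Remark 3.** The gap selects the parameter at which the reconstruction has, on average, the total variation of the clean image. For a faint texture, it meets this target by retaining noise. On the same data, gap training over all convex regularizers has error at most $2V$ by Theorem 1. The failure is therefore caused by restricting the gap to multiples of TV, and a richer function $\alpha$ does not repair it.
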